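# A Short Proof of the Convergence Rates of the Golden Ratio Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the problem $\min\{g(x)+f(w):Kx=w\}$, where $f$ and $g$ are closed proper convex and the Lagrangian has a saddle point. For strongly convex $g$, Chang and Yang proved that their accelerated golden ratio primal-dual algorithm (GRPDA) has an $\mathcal O(1/N^2)$ ergodic rate in function value residual and constraint violation, and that its primal iterates converge at the rate $\mathcal O(1/N)$. We give a short proof of this theorem for the same algorithm and its whole parameter range. The proof rests on two observations. Each primal iterate minimizes the Lagrangian plus a quadratic centered at the *next* convex combination, and the averaged constraint violation equals the displacement of the multiplier divided by the sum of the dual stepsizes. No augmented Lagrangian, auxiliary multiplier or maximization over multipliers is needed. The same argument gives the $\mathcal O(1/N)$ ergodic rate for constant stepsizes without strong convexity, and shows that the accelerated dual rate needs no Lipschitz assumption.

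**Key words:** *bilinear saddle point problem, golden ratio, primal-dual algorithm, strong convexity, convergence rate*

**Mathematics Subject Classification:** *49M29, 65K10, 90C25*

## 1 Introduction

Let $f:\mathbb R^p\to(-\infty,+\infty]$ and $g:\mathbb R^q\to(-\infty,+\infty]$ be closed proper convex functions with conjugates $f^*$ and $g^*$, and let $K\in\mathbb R^{p\times q}$ be nonzero. The saddle point problem

$$\min_{x\in\mathbb R^q}\max_{y\in\mathbb R^p}\ g(x)+\langle Kx,y\rangle-f^*(y)\tag{1.1}$$

has the primal and dual problems

$$\min_x\ \mathcal P(x):=g(x)+f(Kx),\tag{1.2}$$

$$\max_y\ \mathcal D(y):=-f^*(y)-g^*(-K^\top y).\tag{1.3}$$

Treating $Kx$ as a separate variable turns (1.2) into

$$\min_{x,w}\ \{\Phi(x,w):=g(x)+f(w)\ \text{ s.t. }\ Kx-w=0\}.\tag{1.4}$$

Chang and Yang [4] established convergence rates for the golden ratio primal-dual algorithm (GRPDA) in terms of the objective and the constraint of (1.4). Our purpose is to give a simpler proof of their main result, [4, Theorem 3.7].

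### 1.1 Notation

We write $L:=\|K\|$ and $\phi:=(1+\sqrt5)/2$, so that $\psi^2\le\psi+1$ for all $\psi\in(1,\phi]$. For a closed proper convex function $h$, the symbols $\operatorname{dom}h$ and $\partial h$ stand for its effective domain and subdifferential, and $\operatorname{Prox}_h(v):=\arg\min_u\{h(u)+\frac12\|u-v\|^2\}$.

### 1.2 Related algorithms

The primal-dual algorithm of Chambolle and Pock [1, 2] stabilizes alternating proximal steps on (1.1) by extrapolation. GRPDA, introduced in [3], uses Malitsky's convex combination [7] instead. Given $\psi\in(1,\phi]$, stepsizes $\tau_n,\sigma_n>0$ and starting points $z_0=x_0$ and $y_0$, it computes, for $n\ge0$,

$$z_{n+1}=(1-1/\psi)x_n+z_n/\psi,\tag{1.5a}$$

$$x_{n+1}=\operatorname{Prox}_{\tau_ng}(z_{n+1}-\tau_nK^\top y_n),\tag{1.5b}$$

$$w_{n+1}=\operatorname{Prox}_{f/\sigma_n}(y_n/\sigma_n+Kx_{n+1}),\tag{1.5c}$$

$$y_{n+1}=y_n+\sigma_n(Kx_{n+1}-w_{n+1}).\tag{1.5d}$$

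The rates in [3], and those for the linesearch version in [5], are stated for a primal-dual gap function that may vanish away from solutions. Rates for function values and feasibility were obtained in [4]. Later, Chang, Yang and Zhang [6] and Soe and Vetrivel [11] obtained rates of this kind for variants with linesearch or adaptive stepsizes.

### 1.3 Motivation and contributions

The proof in [4] follows the framework of Sabach and Teboulle [10]. It passes through five lemmas, carries a second multiplier sequence and an augmented Lagrangian with growing penalty, and ends with a maximization over a ball of multipliers. We know of no other proof for that algorithm.

The closest direct argument we know is that of [11, Section 4], which concerns different stepsizes and allows an extra smooth term. It adds three variational inequalities, regroups the coupling terms and expands three inner products to reach an energy inequality. Function values and feasibility are then separated by maximizing over a ball of multipliers [11, Lemma 2.2].

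Assuming that the Lagrangian of (1.4) has a saddle point, we simplify both stages.

- **One minimum property gives the energy inequality.** The point $x_{n+1}$ minimizes the Lagrangian plus a quadratic centered at $z_{n+2}$. We use the quadratic growth of this function twice, and only one coupling term has to be estimated. This also explains the stepsize rule of [4]: after an initial phase, $\sigma_nL^2$ is a fixed fraction of the strong convexity modulus of that function.
- **Feasibility comes from an identity.** The averaged constraint violation is exactly $(y_N-y_0)/(\sigma_0+\dots+\sigma_{N-1})$. The energy inequality is therefore needed only at the saddle point. For strongly convex $g$, this proves [4, Theorem 3.7] in full (Theorem 3.4).
- **The other rates follow from the same inequality.** These are the rates for (1.2) and (1.3) and for constant stepsizes (Theorems 3.5 and 4.2). The rate for $\mathcal D$ needs only that $g^*$ be finite, which is automatic for strongly convex $g$. The rate for $\mathcal P$ needs $f$ to be Lipschitz and finite at the point evaluated (see Remark 3.6).

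Several ingredients are borrowed. The relation $x_n-z_n=\psi(x_n-z_{n+1})$, the comparison of $x_n$ with $x_{n+1}$, and the norm identity for the convex combination are due to Malitsky [7] and are used in [3, 4, 5, 11]. Our energy inequality has the same form as [11, Lemma 4.3]; it is the derivation and the use that differ. Expressing a proximal step through quadratic growth is customary, as in [2]. Bounding infeasibility by the size of the multipliers is a known device for dual methods [8, 12]. An identity equivalent to our (3.4) even appears as [4, Lemma 3.2], where it serves to handle the penalty term.

### 1.4 Organization

Section 2 states the standing assumption and two standard facts. Section 3 treats the accelerated algorithm and contains the main proof. Section 4 deals with constant stepsizes, and Section 5 concludes.

## 2 Preliminaries

The Lagrangian of (1.4) is

$$\mathcal L(x,w,y):=\Phi(x,w)+\langle y,Kx-w\rangle,\tag{2.1}$$

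and $\mathcal D(y)=\inf_{x,w}\mathcal L(x,w,y)$. The following assumption is in force throughout. It is implied by [4, Assumption 2.1].

**Assumption 2.1.** The function $\mathcal L$ has a saddle point $(\bar x,\bar w,\bar y)$.

Put $\Phi^*:=\Phi(\bar x,\bar w)$. Then $K\bar x=\bar w$, $\Phi^*=\inf\mathcal P=\sup\mathcal D$, and

$$\mathcal L(\bar x,\bar w,y)=\Phi^*\le\mathcal L(x,w,\bar y)\qquad\text{for all }x,w,y.\tag{2.2}$$

A closed proper convex function $h$ is $\beta$-strongly convex, with $\beta\ge0$, if $h(u)\ge h(v)+\langle\xi,u-v\rangle+\frac\beta2\|u-v\|^2$ for all $u,v$ and all $\xi\in\partial h(v)$. Taking $\xi=0$ gives the quadratic growth property

$$0\in\partial h(v)\quad\Longrightarrow\quad h(v)+\tfrac\beta2\|u-v\|^2\le h(u)\quad\text{for all }u.\tag{2.3}$$

The next fact is used only for the rates of $\mathcal D$.

**Lemma 2.2** ([9, Theorems 23.4, 23.5 and 24.7]). *If $g^*$ is finite everywhere, then for each $v$ the minimizers of $g-\langle v,\cdot\rangle$ form the nonempty set $\partial g^*(v)$. These sets are uniformly bounded when $v$ ranges over a bounded set.*

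## 3 The accelerated GRPDA and its analysis

Let $g$ be $\gamma$-strongly convex. Except in Lemma 3.3, we assume in this section that $\gamma>0$.

### 3.1 Accelerated GRPDA

The following is [4, Algorithm 3.1], with the value $\mu=0$ also allowed.

**Algorithm 3.1** (Accelerated GRPDA).

**Step 0.** Choose $\mu\in[0,1)$, $\psi\in(1,\phi]$, $z_0=x_0\in\mathbb R^q$ and $y_0\in\mathbb R^p$. Put $\rho=\frac{(1-\mu)(\psi-1)\gamma}{2L^2}$, $t_0=1$ and $n=0$.

**Step 1.** Carry out (1.5) with

$$\sigma_n=\rho t_n,\qquad \tau_n=\begin{cases}\dfrac{(1-\mu)\psi}{\sigma_nL^2-(1-\mu)\gamma}&\text{if }\sigma_nL^2>(1-\mu)\gamma,\\[2ex]\dfrac{(1-\mu)\psi}{\sigma_nL^2}&\text{otherwise.}\end{cases}\tag{3.1}$$

**Step 2.** Put $t_{n+1}=\frac12\big(1+\sqrt{1+4t_n^2}\big)$, increase $n$ by one and repeat from Step 1.

As in [4], let $n_0:=\min\{n\ge1:t_{n-1}>2/(\psi-1)\}$. Define

$$\lambda_n:=\psi/\tau_n,\qquad\beta_n:=\lambda_n+\gamma.$$

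For $n\ge n_0-1$ the first case of (3.1) applies, and it says precisely that

$$\beta_n=\frac{\sigma_nL^2}{1-\mu}=\frac{(\psi-1)\gamma\,t_n}{2}.\tag{3.2}$$

The rates concern the averages

$$(\widetilde x_N,\widetilde w_N,\widehat y_N):=\frac1{S_N}\sum_{n=1}^N\sigma_{n-1}(x_n,w_n,y_n),\qquad S_N:=\sum_{n=1}^N\sigma_{n-1}.\tag{3.3}$$

Summing (1.5d) gives, for any positive stepsizes,

$$K\widetilde x_N-\widetilde w_N=\frac{y_N-y_0}{S_N}.\tag{3.4}$$

**Lemma 3.2.** *For $N\ge1$ we have $t_{N-1}\ge(N+1)/2$ and $S_N=\rho t_{N-1}^2$. For $n\ge n_0$ we have $t_nt_{n+1}\le t_{n-1}(t_n+2)$.*

*Proof.* Since $t_{k+1}=\frac12+\sqrt{t_k^2+1/4}$ and $t_k\ge1$, we have $\frac12\le t_{k+1}-t_k\le\frac58$ and $t_{k+1}^2-t_k^2=t_{k+1}$. The first two claims follow by summation. If $n\ge n_0$, then $t_{n-1}>2$, so $t_n(t_{n+1}-t_{n-1})\le\frac54(t_{n-1}+\frac58)\le2t_{n-1}$. □

In particular $\sigma_n/S_{n+1}=1/t_n$, so the averages (3.3) are the sequences defined recursively in [4, (3.3)].

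### 3.2 Convergence results

The only estimate we need on the iterates is the following.

**Lemma 3.3.** *Let $\gamma\ge0$ and $\psi\in(1,\phi]$, and run (1.5) with any positive stepsizes. If $n\ge1$, $\lambda_{n-1}\le\lambda_n$ and $\sigma_{n-1}L^2\le\beta_{n-1}$, then for all $x\in\operatorname{dom}g$, $w\in\operatorname{dom}f$ and $y\in\mathbb R^p$,*

$$\begin{aligned}\mathcal L(x_n,w_n,y)-\mathcal L(x,w,y_n)\le{}&\frac{\|y_{n-1}-y\|^2-\|y_n-y\|^2}{2\sigma_{n-1}}\\&+\frac{\beta_n\big(\|z_{n+1}-x\|^2-\|z_{n+2}-x\|^2\big)}{2(\psi-1)}-\frac\gamma2\|z_{n+2}-x\|^2.\end{aligned}\tag{3.5}$$

*Proof.* By (1.5a), $x_{k+1}-z_{k+1}=\psi(x_{k+1}-z_{k+2})$ for $k\ge0$. The optimality condition of (1.5b) therefore reads

$$0\in\partial g(x_{k+1})+K^\top y_k+\lambda_k(x_{k+1}-z_{k+2}).$$

Thus $x_{k+1}$ minimizes the $\beta_k$-strongly convex function $\mathcal L(\cdot,w,y_k)+\frac{\lambda_k}2\|\cdot-z_{k+2}\|^2$. By (2.3), for all $u$,

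$$\mathcal L(x_{k+1},w,y_k)-\mathcal L(u,w,y_k)\le\frac{\lambda_k}2\big(\|u-z_{k+2}\|^2-\|x_{k+1}-z_{k+2}\|^2\big)-\frac{\beta_k}2\|u-x_{k+1}\|^2.\tag{3.6}$$

Write $\sigma:=\sigma_{n-1}$, $d:=y_n-y_{n-1}$ and $e:=x_{n+1}-z_{n+2}$. We pass from $\mathcal L(x_n,w_n,y)$ to $\mathcal L(x,w,y_n)$ in three moves.

*From $(w_n,y)$ to $(w,y_n)$.* By (1.5c) and (1.5d), $y_n\in\partial f(w_n)$ and $Kx_n-w_n=d/\sigma$. Hence

$$\mathcal L(x_n,w_n,y)-\mathcal L(x_n,w,y_n)\le\frac{\langle y-y_n,d\rangle}\sigma=\frac{\|y_{n-1}-y\|^2-\|y_n-y\|^2-\|d\|^2}{2\sigma}.\tag{3.7}$$

*From $x_n$ to $x_{n+1}$.* Use (3.6) with $k=n-1$ and $u=x_{n+1}$, noting that $x_{n+1}-z_{n+1}=\psi e$. Replacing $y_{n-1}$ by $y_n$ on its left side adds $\langle d,K(x_n-x_{n+1})\rangle$. By Young's inequality and $\sigma L^2\le\beta_{n-1}$, this is at most $\frac1{2\sigma}\|d\|^2+\frac{\beta_{n-1}}2\|x_{n+1}-x_n\|^2$. Hence

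$$\mathcal L(x_n,w,y_n)-\mathcal L(x_{n+1},w,y_n)\le\frac{\|d\|^2}{2\sigma}+\frac{\psi^2\lambda_{n-1}}2\|e\|^2.\tag{3.8}$$

*From $x_{n+1}$ to $x$.* Since $x_{n+1}=z_{n+2}+e$ and $z_{n+1}=z_{n+2}-(\psi-1)e$, expanding the squares gives

$$\|x_{n+1}-x\|^2=\|z_{n+2}-x\|^2+\frac{\|z_{n+2}-x\|^2-\|z_{n+1}-x\|^2}{\psi-1}+\psi\|e\|^2.$$

So (3.6) with $k=n$ and $u=x$ becomes

$$\begin{aligned}\mathcal L(x_{n+1},w,y_n)-\mathcal L(x,w,y_n)\le{}&\frac{\beta_n\big(\|z_{n+1}-x\|^2-\|z_{n+2}-x\|^2\big)}{2(\psi-1)}\\&-\frac\gamma2\|z_{n+2}-x\|^2-\frac{\lambda_n+\psi\beta_n}2\|e\|^2.\end{aligned}\tag{3.9}$$

Add (3.7), (3.8) and (3.9). The terms in $\|d\|^2$ cancel. Those in $\|e\|^2$ can be dropped, because $\psi^2\lambda_{n-1}\le(1+\psi)\lambda_n\le\lambda_n+\psi\beta_n$. □

We can now prove the main theorem.

**Theorem 3.4** ([4, Theorem 3.7]). *Let $g$ be $\gamma$-strongly convex with $\gamma>0$, let $(\bar x,\bar w,\bar y)$ be a saddle point of $\mathcal L$, and let $c>0$ satisfy $c\ge2\|\bar y\|$. There are constants $C_1,C_2>0$ such that Algorithm 3.1 satisfies, for all $N\ge n_0$,*

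$$|\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*|\le\frac{C_1}{(N+1)^2},\qquad\|K\widetilde x_N-\widetilde w_N\|\le\frac{2C_1}{c(N+1)^2},\qquad\|x_{N+1}-\bar x\|\le\frac{C_2}{N+2}.$$

*Proof.* Let $n\ge n_0$. By (3.2), Lemma 3.3 applies, and the second line of (3.5) equals $\frac\gamma4\big(t_n\|z_{n+1}-x\|^2-(t_n+2)\|z_{n+2}-x\|^2\big)$. Multiplying (3.5) by $\sigma_{n-1}=\rho t_{n-1}$ and using Lemma 3.2, we get

$$\sigma_{n-1}\big(\mathcal L(x_n,w_n,y)-\mathcal L(x,w,y_n)\big)\le E_n(x,y)-E_{n+1}(x,y),\tag{3.10}$$

where

$$E_n(x,y):=\frac{\rho\gamma}4\,t_{n-1}t_n\|z_{n+1}-x\|^2+\frac12\|y_{n-1}-y\|^2.$$

Take $(x,w,y)=(\bar x,\bar w,\bar y)$. By (2.2), the left side of (3.10) is $\sigma_{n-1}G_n$, where $G_n:=\mathcal L(x_n,w_n,\bar y)-\Phi^*$ is finite and nonnegative for every $n\ge1$. Telescoping gives, for all $N\ge n_0-1$,

$$\sum_{n=1}^N\sigma_{n-1}G_n+E_{N+1}(\bar x,\bar y)\le R:=\sum_{n=1}^{n_0-1}\sigma_{n-1}G_n+E_{n_0}(\bar x,\bar y).\tag{3.11}$$

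The three claims correspond to the three nonnegative parts of the left side.

First, $\frac12\|y_N-\bar y\|^2\le R$, so $\|y_N-y_0\|\le D:=\sqrt{2R}+\|y_0-\bar y\|$. By (3.4),

$$\|K\widetilde x_N-\widetilde w_N\|\le D/S_N.\tag{3.12}$$

Second, (2.2) and Jensen's inequality give $0\le\mathcal L(\widetilde x_N,\widetilde w_N,\bar y)-\Phi^*\le R/S_N$. With (3.12), this yields

$$|\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*|\le(R+\|\bar y\|D)/S_N.\tag{3.13}$$

Since $S_N\ge\rho(N+1)^2/4$, the first two claims hold for any positive $C_1\ge(4R+2cD)/\rho$.

Third, for $n\ge n_0$ we have $E_n(\bar x,\bar y)\le R$ and $t_n\ge t_{n-1}\ge(n+2)/3$, so

$$\|z_{n+1}-\bar x\|\le\frac{6\sqrt{R/(\rho\gamma)}}{n+2}.$$

By (1.5a), $x_{N+1}=(\psi z_{N+2}-z_{N+1})/(\psi-1)$. The last claim therefore holds for any positive $C_2\ge6\frac{\psi+1}{\psi-1}\sqrt{R/(\rho\gamma)}$. □

This completes the proof of the main result. We turn to the rates for (1.2) and (1.3) in [4, Theorem 3.8]. Part (ii) below dispenses with the Lipschitz assumptions made there.

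**Theorem 3.5.** *Under the hypotheses of Theorem 3.4, the following hold.*

*(i) If $f$ is $M_f$-Lipschitz on its domain, there is $C_3>0$ such that $\mathcal P(\widetilde x_N)-\inf\mathcal P\le C_3/(N+1)^2$ for all $N\ge n_0$ with $K\widetilde x_N\in\operatorname{dom}f$. This covers all $N\ge n_0$ when $f$ is finite everywhere.*

*(ii) There is $C_4>0$ such that $\sup\mathcal D-\mathcal D(\widehat y_N)\le C_4/(N+1)^2$ for all $N\ge n_0$.*

*Thus $\mathcal P(\widetilde x_N)-\mathcal D(\widehat y_N)\le(C_3+C_4)/(N+1)^2$ whenever (i) applies.*

*Proof.* For (i), combine (3.12) and (3.13) with $\mathcal P(\widetilde x_N)\le\Phi(\widetilde x_N,\widetilde w_N)+M_f\|K\widetilde x_N-\widetilde w_N\|$.

For (ii), note that $g^*$ is finite everywhere by strong convexity, and that $y_n\in\partial f(w_n)\subseteq\operatorname{dom}f^*$. Hence $\mathcal D(y_n)$ is finite for $n\ge1$. Sum (3.10) with $y=\bar y$ over $n_0\le n\le N$, using $\mathcal L(x_n,w_n,\bar y)\ge\Phi^*$. For $1\le n<n_0$, use $\mathcal L(x,w,y_n)\ge\mathcal D(y_n)$ instead. Since $\mathcal L$ is affine in $y$, we obtain, for all $x\in\operatorname{dom}g$ and $w\in\operatorname{dom}f$,

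$$S_N\big(\Phi^*-\mathcal L(x,w,\widehat y_N)\big)\le E_{n_0}(x,\bar y)+\sum_{n=1}^{n_0-1}\sigma_{n-1}\big(\Phi^*-\mathcal D(y_n)\big).$$

As in [4], which credits [13], choose $x=u_N\in\partial g^*(-K^\top\widehat y_N)$. The supremum of the left side over $w$ is then $S_N(\Phi^*-\mathcal D(\widehat y_N))$. By (3.11), $\{y_n\}$ is bounded, and hence so is $\{\widehat y_N\}$. By Lemma 2.2, $\{u_N\}$ is bounded, so the right side is bounded independently of $N$. Dividing by $S_N$ proves (ii). □

**Remark 3.6.** The condition $K\widetilde x_N\in\operatorname{dom}f$ is not stated in [4, Theorem 3.8], but the proof there uses it, and it cannot be dropped. Let $p=q=1$, $K=1$, $g(x)=\gamma x^2/2$ and $y_0\ne0$, and let $f$ be the indicator function of $\{0\}$. Suppose that $\mathcal P(\widetilde x_N)$ is finite for all $N\ge n_0$. Then (3.4) gives $y_n=y_0$ for $n\ge n_0$. By (1.5), for these $n$ we get $x_{n+1}=0$, $z_{n+1}=\tau_ny_0$ and $z_{n+2}=z_{n+1}/\psi$. Hence $\tau_{n+1}=\tau_n/\psi$, which contradicts $\tau_{n+1}/\tau_n\to1$.

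## 4 Analysis of GRPDA in the convex case

We now take $\gamma=0$. The following scheme includes [4, Algorithm 4.1], where $\tau\sigma L^2<\psi$.

**Algorithm 4.1** (GRPDA).

**Step 0.** Choose $\psi\in(1,\phi]$, $\tau,\sigma>0$ with $\tau\sigma L^2\le\psi$, $z_0=x_0\in\mathbb R^q$ and $y_0\in\mathbb R^p$.

**Step 1.** For $n=0,1,\dots$, carry out (1.5) with $\tau_n=\tau$ and $\sigma_n=\sigma$.

The averages (3.3) are now arithmetic means, and $S_N=\sigma N$.

**Theorem 4.2.** *Let $(\bar x,\bar w,\bar y)$ be a saddle point of $\mathcal L$, and let $c>0$ satisfy $c\ge2\|\bar y\|$. There are constants $C_5,C_6,C_7>0$ such that Algorithm 4.1 has the following properties for all $N\ge1$.*

*(i) $|\Phi(\widetilde x_N,\widetilde w_N)-\Phi^*|\le C_5/(N+1)$ and $\|K\widetilde x_N-\widetilde w_N\|\le2C_5/(c(N+1))$.*

*(ii) If $f$ is Lipschitz on its domain and $K\widetilde x_N\in\operatorname{dom}f$, then $\mathcal P(\widetilde x_N)-\inf\mathcal P\le C_6/N$.*

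*(iii) If $g^*$ is finite everywhere, then $\sup\mathcal D-\mathcal D(\widehat y_N)\le C_7/N$.*

*Proof.* Here $\lambda_n=\beta_n=\psi/\tau\ge\sigma L^2$, so Lemma 3.3 applies for every $n\ge1$. Multiplied by $\sigma$, inequality (3.5) is (3.10) with

$$E_n(x,y):=\frac{\sigma\psi}{2\tau(\psi-1)}\|z_{n+1}-x\|^2+\frac12\|y_{n-1}-y\|^2.$$

Hence (3.11)–(3.13) hold with $n_0=1$, $R=E_1(\bar x,\bar y)$ and $S_N=\sigma N$. This gives (i) for any positive $C_5\ge(2R+cD)/\sigma$. The proof of Theorem 3.5 now gives (ii) and (iii), with the finiteness of $g^*$ supplied by hypothesis. □

Part (i) is [4, Theorem 4.6] with the index shifted by one. We leave out the arbitrary starting pair $(\widetilde x_0,\widetilde w_0)$ of [4], at which $\Phi$ may be infinite. Parts (ii) and (iii) give [4, Theorem 4.7], with the domain condition of Remark 3.6. Indeed, that theorem assumes $g^*$ to be Lipschitz on an open domain. Lower semicontinuity makes such a domain closed as well, so it is all of $\mathbb R^q$.

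## 5 Conclusions

The rate theorems of Chang and Yang reduce to the quadratic growth inequality (3.6), used twice per iteration, and the identity (3.4). The parameters play separate roles in this argument. The stepsize condition pays for the change of multiplier in (3.8), and the golden ratio bound $\psi^2\le\psi+1$ removes the remaining error term. In the strongly convex case, the inequality $t_nt_{n+1}\le t_{n-1}(t_n+2)$ lets the weights grow fast enough for the $\mathcal O(1/N^2)$ rate.
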